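\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Partial Fourier Transforms in a Single Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the result of Ying and Fomel that a partial
  Fourier transform with a smooth cutoff can be computed exactly in
  $O(N\log^2 N)$ arithmetic operations in 1D, and to any fixed accuracy
  in $O(N^2\log^2 N)$ operations in 2D. A Lipschitz cutoff is enough.
  The 1D algorithm is a telescoping sum of convolutions. The 2D
  algorithm is one butterfly recursion on the full grid, in which
  identical partial sums are shared. Its cost follows from the fact that
  a quarter circle cuts fewer than $2s$ squares of an $s\times s$ board,
  and its accuracy from Cauchy's estimate. For a fixed Lipschitz
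  constant and a fixed error in each matrix entry, the 2D bound improves
  to $O(N^2\log N(\log\log N)^3)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns Fourier sums whose range of summation depends on the
output point. Let $N=2^n$ with $n\ge1$, and let $G=\{0,\dots,N-1\}^d$
with $d=1$ or $2$. The data are complex numbers $\{f_k,\,k\in G\}$ and
integer cutoffs $\{c_x,\,x\in G\}$ with $0\le c_x\le N$. The
\emph{partial Fourier transform} is
\begin{equation}
  u_x=\sum_{k\in G,\ |k|<c_x} e^{2\pi\ii x\cdot k/N}f_k,\qquad x\in G,
  \label{eq:pft}
\end{equation}
where $|k|$ is the Euclidean length. We assume that, for some $L\ge1$,
\begin{equation}
  |c_x-c_y|\le L\|x-y\|_\infty,\qquad x,y\in G.
  \label{eq:lip}
\end{equation}
Ying and Fomel \cite{YF} take $c_x=\lceil Nc^0(x/N)\rceil$ for a smooth
function $c^0:[0,1]^d\to[0,1]$.\footnote{The arXiv version prints
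  $N\lceil c^0(x/N)\rceil$, a misprint that would allow only the values
  $0$ and $N$.} In that case \eqref{eq:lip} holds with
$L=1+\max\|\nabla c^0\|_1$, independently of $N$.

Summing \eqref{eq:pft} term by term takes $O(N^{2d})$ operations. We
prove the following almost linear bounds. Operations are counted in
exact complex arithmetic with unit-cost indexing, and $\pi$ and the
roots of unity are available as constants.

\begin{theorem}
  Assume \eqref{eq:lip}.
  \begin{enumerate}
  \item[(a)] In 1D, all the $u_x$ can be computed exactly in
    $O(LN\log^2N)$ operations.
  \item[(b)] In 2D, for any $0<\eps\le1/2$, one can compute numbers
    $\tilde u_x$ with
    \[
    |\tilde u_x-u_x|\le\eps\sum_{k\in G,\ |k|<c_x}|f_k|,\qquad x\in G,
    \]
    in $O(Lp^3N^2\log N)$ operations, where $p=O(\log(n/\eps))$.
  \end{enumerate}
  The implied constants are absolute.
\end{theorem}

For fixed $L$ and $\eps$, the cost in (b) is
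$O(N^2\log N(\log\log N)^3)$. The theorem therefore contains both the
$O(N\log^2N)$ and the $O(N^2\log^2N)$ bound of \cite{YF}. It also
guarantees the accuracy in 2D, which is assessed there by experiment.

The problem comes from seismic wave extrapolation, where the cutoff
removes the evanescent modes. In 1D, Ying and Fomel tile the region under
the graph of $c$ with dyadic squares, count the squares near the graph,
and apply a fractional Fourier transform \cite{BS} to each. Bowman and
Ghoggali \cite{BG} use rectangles and trapezoids. In 2D, the only earlier
argument we know is that of \cite{YF}. It builds an adaptive octree under
the graph, groups the cubes by radial interval, and projects each group
to a band in space and a band in frequency. It then calls the sparse
Fourier transform of \cite{Y} on every such pair of bands. The proof
below needs no adaptive tiling, no geometry of level sets and no sparse
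transform. Its main idea is that a square of frequencies gives the same
partial sum for all circles that enclose it, so a radius needs separate
work only on the few squares that its circle cuts.

The tools are known ones. In 1D we use Bluestein's identity \cite{B} and
the familiar device of dyadic chaining. The butterfly scheme is due to
Michielssen and Boag \cite{MB} and was developed in \cite{OR,Y}.
Polynomial expansions are used in it in \cite{CDY,S}, and its error is
analyzed in \cite{KM,BBM}. Our error estimate is a Taylor series version
of the argument of B\"orm, B\"orst and Melenk \cite{BBM}, who used nested
complex neighborhoods to show that a degree logarithmic in the number of
levels suffices. What we add is the treatment of the cutoff. The only
results used without proof are Cauchy's estimate in one variable and the
fact that the FFT convolves two sequences of length $m\ge2$ in
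$O(m\log m)$ operations.

Section \ref{sec:1d} proves (a) and Section \ref{sec:2d} proves (b).
Section \ref{sec:conc} comments on rougher cutoffs and on the limits of
the analysis.

\section{Partial Fourier Transform in 1D}
\label{sec:1d}

\subsection{Algorithm description}

Write $S_r(x)=\sum_{0\le k<r}e^{2\pi\ii xk/N}f_k$, so that
$u_x=S_{c_x}(x)$. The idea is to give every point the cutoff $c_0$ at
first, and then to correct it once for each nonzero binary digit of $x$.

Up to sign, a correction $S_r-S_{r'}$ is a sum over an interval $J$ of
$|r-r'|$ frequencies. Put $\gamma_m=e^{\pi\ii m^2/N}$. The identity
$2xk=x^2+k^2-(x-k)^2$ gives
\begin{equation}
  \sum_{k\in J}e^{2\pi\ii xk/N}f_k
  =\gamma_x\sum_{k\in J}\overline{\gamma_{x-k}}\,(\gamma_kf_k).
  \label{eq:chirp}
\end{equation}
If $x$ ranges over an interval $I\subset G$, then $x-k$ takes fewer than
$|I|+|J|$ consecutive values. One convolution thus evaluates
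\eqref{eq:chirp} on all of $I$ in $O((|I|+|J|)\log N)$ operations. This
leads to the following algorithm.
\begin{enumerate}
\item Set $v_x=S_{c_0}(x)$ for all $x\in G$, using \eqref{eq:chirp}.
\item For $s=N/2,N/4,\dots,1$ and each odd multiple $a$ of $s$ in $G$,
  use \eqref{eq:chirp} to add $S_{c_a}(x)-S_{c_{a-s}}(x)$ to $v_x$ for
  $a\le x<a+s$.
\end{enumerate}

\subsection{Exactness and complexity}

We claim that after round $s$ we have $v_x=S_{c_a}(x)$ with
$a=s\lfloor x/s\rfloor$. Step 1 gives this for $s=N$. If $a$ is an even
multiple of $s$, the preceding round had the same index $a$, and $v_x$ is
left alone. If $a$ is an odd multiple, the preceding index was $a-s$, and
Step 2 replaces it by $a$. The claim follows, and for $s=1$ it says that
$v_x=u_x$.

Round $s$ makes $N/(2s)$ corrections. Each has $|I|=s$ and, by
\eqref{eq:lip}, $|J|\le Ls$. A round therefore costs $O(LN\log N)$, and
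so does Step 1. There are $n$ rounds, which proves (a).

\section{Partial Fourier Transform in 2D}
\label{sec:2d}

The same corrections would be too expensive in 2D. Each of the $N^2/s^2$
squares of side $s$ could have to read an annulus of about $Ns$
frequencies. We avoid this by merging the frequencies into larger squares
as the spatial squares shrink.

\subsection{Algorithm description}
\label{sec:alg}

For $s=1,2,4,\dots,N$, split $G$ into dyadic squares of $s\times s$ grid
points. Throughout, $A$ is a spatial square of side $s$ with center $a$,
and $B$ is a frequency square of side $N/s$ with center $b$. For $s<N$,
the parent of $A$ is $A'$. It has side $2s$, and its center $a'$
satisfies $\|a-a'\|_\infty=s/2$. Let $c(A)=\{c_x,\,x\in A\}$ be the set
of radii that occur in $A$. By \eqref{eq:lip},
\begin{equation}
  |c(A)|\le L(s-1)+1\le Ls.
  \label{eq:radii}
\end{equation}

Put $e_k(z)=e^{2\pi\ii(z_1k_1+z_2k_2)/N}$ for $k\in\mathbb R^2$ and
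$z\in\mathbb C^2$. Fix an integer $p\ge1$, and let $T_ag$ be the Taylor
polynomial at $a$, of total degree less than $p$, of an entire function
$g$. Define the linear operator
\[
P^{AB}g=e_b\,T_a(e_{-b}\,g).
\]
We approximate each plane wave $e_k$, $k\in G$, on smaller and smaller
squares by
\begin{equation}
  E^G_k=e_k,\qquad E^A_k=P^{AB}E^{A'}_k,
  \label{eq:wave}
\end{equation}
where $B$ is the square of side $N/s$ that contains $k$. The algorithm
will compute exactly the numbers
\begin{equation}
  \tilde u_x=\sum_{k\in G,\ |k|<c_x}E^{\{x\}}_k(x)\,f_k.
  \label{eq:out}
\end{equation}

To do so, it works with the partial sums
\[
u^{AB}_r=\sum_{k\in B,\ |k|<r}f_kE^A_k,\qquad r\in c(A)\cup\{\infty\}.
\]
Each has the form $e_b(z)q(z-a)$ for a polynomial $q$ of degree less than
$p$, and is stored as the coefficients of $q$. Since $c(A)\subset c(A')$
and $P^{AB}$ is linear,
\begin{equation}
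  u^{AB}_r=\sum_{B'}P^{AB}u^{A'B'}_r,
  \label{eq:rec}
\end{equation}
where $B'$ runs over the four children of $B$.

One use of \eqref{eq:rec} costs $O(p^3)$ operations. Indeed, if
$u^{A'B'}_r(z)=e_{b'}(z)q(z-a')$, then the polynomial that represents its
image consists of the terms of degree less than $p$ in the power series
\[
e_{b'-b}(a)\,e_{b'-b}(y)\,q(y+a-a'),\qquad y=z-a.
\]
Both the shift of $q$ and the multiplication by $e_{b'-b}(y)$ can be done
in one variable at a time. This amounts to $O(p)$ univariate shifts and
truncated products, each of cost $O(p^2)$.

We say that $r$ \emph{cuts} $B$ if
$\min_{k\in B}|k|<r\le\max_{k\in B}|k|$. If $r$ does not cut $B$, then
$u^{AB}_r$ is either $0$ or $u^{AB}_\infty$, and a test of two corners of
$B$ tells which. Such a sum needs no computation of its own. The
algorithm is as follows.
\begin{enumerate}
\item For $A=G$ and each $B=\{k\}$, set $u^{AB}_\infty=f_ke_k$. No radius
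  cuts a single point.
\item For $s=N/2,N/4,\dots,1$ and each $A$ of side $s$, use
  \eqref{eq:rec} to compute $u^{AB}_\infty$ for every $B$, and $u^{AB}_r$
  for every $r\in c(A)$ and every $B$ cut by $r$.
\item For each $x\in G$, return $\tilde u_x=u^{AB}_{c_x}(x)$ with
  $A=\{x\}$ and $B=G$.
\end{enumerate}
By induction, every $u^{AB}_r$ with $r\in c(A)\cup\{\infty\}$ is
available once $A$ has been processed. Hence the output is
\eqref{eq:out}.

We now count the sums computed in round $s$. The squares $B$ form an
$s\times s$ board, which has $2s-1$ diagonals in the direction $(1,1)$.
All coordinates are nonnegative, so every point of a later square on a
diagonal is farther from the origin than every point of an earlier one.
Hence \emph{a radius cuts at most one square on each diagonal}. By
\eqref{eq:radii}, the number of sums computed for $A$ is at most
\begin{equation}
  s^2+(2s-1)\,|c(A)|\le 3Ls^2.
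  \label{eq:count}
\end{equation}
There are $N^2/s^2$ squares $A$, so a round uses \eqref{eq:rec} at most
$3LN^2$ times. The $n$ rounds cost $O(Lp^3N^2\log N)$ operations, and
Steps 1 and 3 are cheaper.

The indexing can be prepared in $O(N^2\log N)$ operations. Build the
sorted lists $c(A)$ by merging from the leaves upward, and link each
entry to the same radius in $c(A')$. For each of the $O(N^2)$ dyadic
squares $B$, find by bisection the interval of radii that cut it. This
yields, for each $s$ and $r$, the list of squares cut by $r$. Finally,
attach to the entry $r$ of $c(A)$ an array that holds the sums $u^{AB}_r$
for these squares, indexed by the diagonal of $B$. Every term of
\eqref{eq:rec} is then found in constant time.

\subsection{Error estimate}

It remains to compare $E^{\{x\}}_k(x)$ with $e_k(x)$, a question in which
the cutoff plays no part. For an entire function $h$, let
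\[
\|h\|_A=\max\{|h(z)|:\ z\in\mathbb C^2,\ \|z-a\|_\infty\le s\}.
\]
Because $\|a-a'\|_\infty=s/2$, the norm $\|h\|_{A'}$ bounds $|h|$ on the
larger polydisc $\|z-a\|_\infty\le3s/2$. We claim that, for $k\in B$ and
every entire function $g$,
\begin{equation}
  \|e_{-k}(g-P^{AB}g)\|_A\le\delta\,\|e_{-k}\,g\|_{A'},
  \qquad\delta=3e^{5\pi}(2/3)^p.
  \label{eq:step}
\end{equation}

To prove this, put $h=e_{-k}g$ and $\phi(z)=e_{k-b}(z-a)$. Since $\phi$
is a constant multiple of $e_{k-b}$,
\[
e_{-k}(g-P^{AB}g)=\phi^{-1}\bigl(\phi h-T_a(\phi h)\bigr).
\]
As $\|k-b\|_1\le N/s$, both $|\phi(z)|$ and $|\phi(z)|^{-1}$ are at most
$e^{2\pi\|z-a\|_\infty/s}$. Fix $z$ with $\|z-a\|_\infty\le s$. The
function $\zeta\mapsto(\phi h)(a+\zeta(z-a))$ is bounded by
$e^{3\pi}\|h\|_{A'}$ on the disc $|\zeta|\le3/2$. By Cauchy's estimate,
its $m$th Taylor coefficient has modulus at most
$(2/3)^me^{3\pi}\|h\|_{A'}$. The coefficients with $m\ge p$ add up to
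$(\phi h-T_a(\phi h))(z)$. Summing the geometric series and using
$|\phi(z)|^{-1}\le e^{2\pi}$ gives \eqref{eq:step}.

Now fix $k$ and let $\eta_A=\|e_{-k}E^A_k-1\|_A$, so that $\eta_G=0$.
By \eqref{eq:wave}, the triangle inequality and \eqref{eq:step} with
$g=E^{A'}_k$,
\[
\eta_A\le\eta_{A'}+\delta(1+\eta_{A'}),\qquad\text{that is,}\qquad
1+\eta_A\le(1+\delta)(1+\eta_{A'}).
\]
After $n$ steps we obtain $\eta_{\{x\}}\le(1+\delta)^n-1$. Choose
\[
p=\bigl\lceil\log_{3/2}(6e^{5\pi}n/\eps)\bigr\rceil=O(\log(n/\eps)).
\]
Then $n\delta\le\eps/2$. Since $|e_k(x)|=1$, it follows that
\[
|E^{\{x\}}_k(x)-e_k(x)|\le e^{\eps/2}-1\le\eps,\qquad x,k\in G.
\]
Subtracting \eqref{eq:pft} from \eqref{eq:out} gives the error bound in
(b) and completes the proof of the theorem.

\section{Conclusions and Discussions}
\label{sec:conc}

Both bounds of \cite{YF} follow from one sweep down the uniform dyadic
tree of output points, because a Lipschitz cutoff varies by $O(s)$ on a
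box of side $s$. In 1D this limits the length of each convolution. In 2D
it leaves $O(s)$ radii, each of which cuts $O(s)$ frequency squares.
Their cost is of the same order as that of the $s^2$ squares which a
butterfly without any cutoff must handle anyway.

The 2D proof uses \eqref{eq:lip} only through \eqref{eq:radii}, and so it
also covers some discontinuous media. Suppose that at each point $c$
agrees with one of $m$ cutoffs that satisfy \eqref{eq:lip}. Then
$|c(A)|\le mLs$, and (b) holds with $mL$ in place of $L$, whatever the
shape of the interfaces. For an arbitrary cutoff we have
$|c(A)|\le\min(s^2,N+1)$, and summing the left side of \eqref{eq:count}
over all $A$ gives $O(p^3N^{5/2})$ operations for the same accuracy.

These statements concern exact arithmetic. We have not analyzed rounding
errors or optimized the constant in \eqref{eq:step}, and we make no claim
about running times in practice.

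\end{document}
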